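\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\inj}{\mathrm{inj}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

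\title{Global optimization of tensor functionals in quasi-polynomial time,\\ up to a fraction of the flattening norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the non-convex program behind the tensor power method for worst-case inputs.
Let a real symmetric tensor of size $D^{\times m}$, with $m\ge4$ even and fixed, be scaled so that its square flattening has spectral norm at most $1$.
We give a randomized algorithm, running in time $\exp(O(\epsilon^{-8}\log^3D))$, that computes the injective norm to additive error $O(\epsilon)$ and lists a point within $O(\epsilon/|\lambda|)$ of every critical point of value $\lambda\neq0$.
No randomness, incoherence or nondegeneracy is assumed.
The same method maximizes any Hermitian form over product vectors in quasi-polynomial time, with an error equal to any fixed fraction of the largest spectral norm among the matrix and its partial transposes.
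This gives a quasi-polynomial additive approximation scheme for the best separable state problem for all PPT measurements, and so for local measurements with any number of rounds of classical communication. Earlier schemes for local measurements needed one-way communication.
Finally, we obtain starting points for the Subspace Power Method near all components of a fourth-order tensor of rank $o(D^2)$. This requires comparable positive weights, a bounded centered Grammian, and noise with bounded flattening and small injective norm.
\end{abstract}

\section{Introduction}

Many estimators in statistics and machine learning rest on writing a real symmetric tensor of size $D^{\times m}$ as a short sum of rank-one terms,
\begin{equation}\label{eq:cp}
T=\sum_{i=1}^K\lambda_i\,a_i^{\otimes m},\qquad \|a_i\|_2=1.
\end{equation}
The most studied way to look for the components $a_i$ is the program solved by the tensor power method,
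\begin{equation}\tag{\textbf{PM-P}}\label{prob:PM}
\max_{x\in\bbS^{D-1}}\ \langle T,x^{\otimes m}\rangle .
\end{equation}
Its exact solution is NP-hard \cite{HL}, so guarantees are usually derived from a model for the components.

Ge and Ma \cite{GM} showed that, for random fourth-order tensors, \ref{prob:PM} has no spurious local maxima above a certain level.
Kileel, Klock and Pereira \cite{KKP} analyzed the functional of the Subspace Power Method (SPM) \cite{KP}. For $m=2n$ this is $F_\CA(x)=\|P_\CA(x^{\otimes n})\|_F^2$, where $\CA$ is the column space of the $D^n\times D^n$ flattening of $T$.
Their guarantee is global for ranks $O(D)$ under frame conditions.
For ranks up to $\widetilde o(D^n)$ it needs a restricted isometry property, incoherence and an invertible Grammian, and it only covers a superlevel set. A starting point in that set has to come from elsewhere.

In this paper, we ask what can be said globally if the model is dropped.
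We keep one feature of \cite{KKP}, namely that errors are measured against the spectral norm $\|T\|_\square$ of the flattening.
This norm is easy to compute, and for unit weights it equals the norm of the Grammian $(G_n)_{ij}=\langle a_i,a_j\rangle^n$.
We show that, to any fixed accuracy on this scale, the landscape of \ref{prob:PM} can be searched completely in quasi-polynomial time.

The argument uses only a small part of the symmetry of $T$. It therefore applies to the multi-quadratic program
\begin{equation}\tag{\textbf{MQ-P}}\label{prob:MQ}
h(M):=\max_{\|x_1\|_2=\dots=\|x_r\|_2=1}\ \big\langle x_1\otimes\dots\otimes x_r,\ M(x_1\otimes\dots\otimes x_r)\big\rangle ,
\end{equation}
where $M$ is a self-adjoint operator on $(\bbR^D)^{\otimes r}$ or $(\bbC^D)^{\otimes r}$.
Over $\bbC$ this is the best separable state problem of quantum information theory.
The relevant scale is
\begin{equation}\label{eq:Gamma}
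\|M\|_\Gamma:=\max\big\{\|M\|_2,\ \|M^{\Gamma_1}\|_2,\ \dots,\ \|M^{\Gamma_r}\|_2\big\},
\end{equation}
where $M^{\Gamma_j}$ is obtained by transposing the $j$-th tensor factor.
If $M$ is the flattening of a symmetric tensor $T$, all these matrices coincide and $\|M\|_\Gamma=\|T\|_\square$.

\medskip
\noindent\textbf{Prior theory.}
Quasi-polynomial approximation schemes are known for several special classes.
The closest result is due to Brand\~ao, Christandl and Yard \cite{BCY}. They approximate $h(M)$ additively when $r=2$ and $M$ is a measurement performed by local operations and \emph{one-way} classical communication (one-way LOCC).
Extensions to many parties appear in \cite{BH13,LS}, and algorithms based on nets in \cite{SW,BH15}. The one-way restriction remains in all of their results on local measurements.
To our knowledge, two-way LOCC has stayed open, as has the larger class of measurements with positive partial transpose (PPT).

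For tensors, Barak et al.\ \cite{BBHKSZ} treat \ref{prob:PM} for $T=\sum_ia_i^{\otimes4}$ with error $\epsilon\|G_1\|_2$. This is at least $\epsilon\|G_2\|_2=\epsilon\|T\|_\square$, and can be much larger.
Barak, Kelner and Steurer \cite{BKS14} treat forms with nonnegative coefficients, on a spectral scale that can be smaller than ours.
Error $\epsilon\|M\|_F$ is achievable in polynomial time \cite{Mal}.
For general $M$ and error $\epsilon\|M\|_2$, the best bounds we know in the literature are of the form $\exp(\widetilde O(\sqrt D))$ \cite{BKS17,AHR}; they concern $r=2$ and optimal value $\|M\|_2$.
The robust decomposition algorithms of \cite{MSS,HSS} for ranks near $D^2$ assume a non-degeneracy condition on lifted components, and \cite{JMX} treats random components of higher rank.

\paragraph{Main contributions.}
Theorem~\ref{thm:MQ} solves \ref{prob:MQ} for every $M$, with error $\epsilon\|M\|_\Gamma$, in randomized time $\exp(O(r^8\epsilon^{-6}\log^3D))$.
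Corollary~\ref{cor:PPT} is the resulting additive scheme for all PPT measurements.
The result does not cover arbitrary measurements, for which $\|M\|_\Gamma$ can be of order $D$.

Theorem~\ref{thm:PM} concerns symmetric tensors of even order with $\|T\|_\square\le1$.
It produces a quasi-polynomial list that approximates \emph{all} Hessians of \ref{prob:PM} in spectral norm. From this we locate all critical points whose value is bounded away from $0$, degenerate or not.
Lemma~\ref{lem:lower} shows that a list of size $\exp(\Omega(\log^2D))$ can be necessary.

Lastly, we return to decomposition.
Theorem~\ref{thm:components} shows that the list approximates every component of large weight, provided all weights are positive and the noise is small in injective norm.
For order four and rank $o(D^2)$, Corollary~\ref{cor:order4} needs no condition on the vectors $a_i$ except an upper bound on a centered Grammian.

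\section{Notation}

\textbf{Vectors and matrices.}
The field $\bbF$ is $\bbR$ or $\bbC$, and all dimensions $D,D_1,D_2$ are at least $2$.
For a matrix $X$, the spectral, Frobenius and nuclear norms are $\|X\|_2$, $\|X\|_F$ and $\|X\|_*$. Its adjoint is $X^*$.
If $X$ is self-adjoint, $\mu_1(X)\ge\mu_2(X)\ge\dots$ are its eigenvalues.
A \emph{density matrix} is a positive semidefinite matrix of trace $1$.
For an operator $M$ on $\bbF^{D_1}\otimes\bbF^{D_2}$ and $c,y\in\bbF^{D_2}$, we put
\[
M[c,y]:=(\Id\otimes c)^*M(\Id\otimes y)\in\bbF^{D_1\times D_1},\qquad L_y:=M[y,y].
\]
Partial transposition of the first factor is characterized by $M^{\Gamma_1}[c,y]=M[c,y]^\top$.

\smallskip
\noindent\textbf{Tensors.}
We write $\Sym$ for symmetrization, and $T\cdot x^{\otimes j}$ for the contraction of $T$ with $j$ copies of $x$.
For $T$ symmetric of order $m=2n$, the norm $\|T\|_\square$ is the spectral norm of its $D^n\times D^n$ flattening.
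The injective norm $\|T\|_\inj$ is the maximum of $|\langle T,x_1\otimes\dots\otimes x_m\rangle|$ over unit vectors, so $\|T\|_\inj\le\|T\|_\square$.
By Banach's theorem \cite{Ban}, for symmetric $T$ this maximum is attained with $x_1=\dots=x_m$.
A unit vector $x$ is a critical point of \ref{prob:PM} of value $\lambda$ exactly when $T\cdot x^{\otimes(m-1)}=\lambda x$.

\smallskip
\noindent\textbf{Other.}
The letter $C$ denotes a universal constant and $C_m$ a constant depending only on $m$. Both may change from line to line.
Running times count arithmetic operations and random samples. An eigenvalue or singular value decomposition of an $N\times N$ matrix is charged $\poly(N)$.

\section{Best responses from a lifted operator}\label{sec:method}

Throughout this section, $M$ is self-adjoint on $\bbF^{D_1}\otimes\bbF^{D_2}$ and satisfies
\begin{equation}\label{eq:hyp}
\|M\|_2\le1,\qquad \|M^{\Gamma_1}\|_2\le1 .
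\end{equation}
Let $y\in\bbF^{D_2}$ be an unknown unit vector, for instance the second half of an optimal pair.
There are far too many possibilities to guess $y$. We will instead guess a near-best response to it, that is, a density matrix $\rho$ with $\tr(\rho L_y)\approx\mu_1(L_y)$.

\medskip
\noindent\textbf{The lift.}
On $\bbF^{D_1}\otimes(\bbF^{D_2})^{\otimes k}$, let $M_{0t}$ act as $M$ on the first factor and the $t$-th copy of $\bbF^{D_2}$. Define
\begin{equation}\label{eq:W}
W:=(\Id+\delta M_{01})(\Id+\delta M_{02})\cdots(\Id+\delta M_{0k}).
\end{equation}
We view $W$ as a $D_1\times D_1$ array of blocks $W_{ab}$, each an operator on $(\bbF^{D_2})^{\otimes k}$.
The next lemma is the only place where the partial transpose is used.

\begin{lemma}[Second moments of the lift]\label{lem:lift}
Assume \eqref{eq:hyp} and $0<\delta\le\frac12$. For a unit vector $y$, put $R:=\Id+\delta L_y$ and $\phi:=y^{\otimes k}$. Then $\langle\phi,W_{ab}\phi\rangle=(R^k)_{ab}$, and
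\begin{equation}\label{eq:lift}
\sum_{a,b}\|W_{ab}\phi\|_2^2=\sum_{a,b}\|W_{ab}^*\phi\|_2^2\ \le\ \tr\big[(R^2+\delta^2\Id)^k\big]\ \le\ e^{4k\delta^2}\|R^k\|_F^2 .
\end{equation}
\end{lemma}

For $k=\delta^{-2}$, the second moments thus exceed the squared means by only a constant factor, in every dimension.
Such vectors of means can be guessed.

\begin{lemma}[Guessing a vector of means]\label{lem:guess}
There is a randomized algorithm with the following property.
Its input is a family $W_1,\dots,W_q\in\bbF^{N\times N}$ and numbers $\beta\ge1$, $\eta\in(0,1)$. It returns $\hat v\in\bbR^q$ in time $\poly(q,N,\beta/\eta)$.
For every unit vector $\phi$ with
\[
\sum_u\|W_u\phi\|_2^2\le\beta\quad\text{and}\quad\sum_u\|W_u^*\phi\|_2^2\le\beta,
\]
the vector $v:=(\operatorname{Re}\langle\phi,W_u\phi\rangle)_{u}$ satisfies $\|\hat v-v\|_2\le\eta$ with probability at least $\frac14(2N)^{-512\beta^3/\eta^4}$.
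\end{lemma}

\noindent\textbf{Response algorithm.} Given $M$ and $\epsilon\in(0,1)$, proceed as follows.
\begin{enumerate}
\item Put $s:=\lceil(2+\log D_1)/\epsilon\rceil$, $\delta:=1/s$ and $k:=s^2$. Form $W$ as in \eqref{eq:W}.
\item Draw $Z$ uniformly among the powers of $2$ in $[2^{-k},\sqrt{D_1}\,2^k]$.
\item Apply Lemma~\ref{lem:guess} with $\beta=8e^4$ and $\eta=\epsilon/8$ to the matrices $W_{ab}/Z$. If $\bbF=\bbC$, also include the matrices $-\mathrm{i}W_{ab}/Z$. Read the output as the real and imaginary parts of a matrix $X\in\bbF^{D_1\times D_1}$.
\item Return $\rho:=XX^*/\|X\|_F^2$, or any density matrix if $X=0$.
\end{enumerate}

\begin{proposition}[Near-best response]\label{prop:response}
Assume \eqref{eq:hyp} and put $\Theta:=\epsilon^{-6}\log^2D_1\log D_2$.
The response algorithm runs in time $e^{C\Theta}$. For every unit vector $y$, with probability at least $e^{-C\Theta}$ its output satisfies
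\[
\tr(\rho L_y)\ge\mu_1(L_y)-\epsilon .
\]
\end{proposition}

\begin{remark}[Origin of the ingredients]
Chaining a local relation over many fresh copies, and then applying the matrix Khintchine inequality, is inspired by the work of Kothari and Manohar on locally correctable codes \cite{KM}.
A product of weak interactions like \eqref{eq:W} also drives density matrix exponentiation \cite{LMR}.
Lemma~\ref{lem:guess} uses the Gaussian shift from the standard proof of the dual Sudakov inequality \cite{LT}, and it is related to the nets of \cite{BH15} and the rounding of \cite{MSS}.
Its whitening step resembles the reweighting in \cite{HKM} and the inverse Grammian in \cite{KKP}.
The new ingredient is the use of \eqref{eq:lift} to guess a smoothed best response.
\end{remark}

\section{Main results}\label{sec:main}

Section~\ref{sec:MQ} treats \ref{prob:MQ}. Section~\ref{sec:PM} describes the landscape of \ref{prob:PM}, and Section~\ref{sec:decomp} applies this to decomposition.

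\subsection{Multi-quadratic programs}\label{sec:MQ}

\begin{theorem}[Main optimization result]\label{thm:MQ}
Let $r\ge2$, let $M$ be any self-adjoint operator on $(\bbF^D)^{\otimes r}$, and let $\epsilon\in(0,1)$.
A randomized algorithm running in time $\exp(Cr^8\epsilon^{-6}\log^3D)$ returns unit vectors $x_1,\dots,x_r\in\bbF^D$ such that, with probability at least $0.99$,
\[
\big\langle x_1\otimes\dots\otimes x_r,\ M(x_1\otimes\dots\otimes x_r)\big\rangle\ \ge\ h(M)-\epsilon\|M\|_\Gamma .
\]
\end{theorem}

A measurement $(M,\Id-M)$ is called \emph{PPT} if $0\preceq M\preceq\Id$ and $0\preceq M^{\Gamma_j}\preceq\Id$ for all $j$. In that case $\|M\|_\Gamma\le1$.
Every LOCC measurement is PPT, whatever the number of rounds. Indeed, $M$ and $\Id-M$ are then sums of tensor products of positive semidefinite matrices, and partial transposition preserves this form.

\begin{corollary}[Best separable state]\label{cor:PPT}
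For every $r$-party PPT measurement, and in particular every LOCC measurement, $h(M)$ can be approximated to additive error $\epsilon$ in randomized time $\exp(Cr^8\epsilon^{-6}\log^3D)$.
\end{corollary}

Consider, for example, a quantum Merlin--Arthur protocol with polynomially many unentangled proofs, an inverse polynomial gap and an LOCC verifier.
Then $r$, $\log D$ and $1/\epsilon$ are all polynomial in the input length, so the protocol can be decided in randomized exponential time.

\begin{remark}[Scope]
\leavevmode
\begin{enumerate}
\item \emph{Polynomial time is unlikely.}
Natarajan and Zhang \cite{NZ} verify 3SAT on $N$ variables with two proofs of $\widetilde O(\sqrt N)$ qubits, local measurements and a constant gap.
Under the randomized Exponential Time Hypothesis, the power $\log^3D$ in Corollary~\ref{cor:PPT} therefore cannot be lowered to $\log^{c}D$ with $c<2$.
\item \emph{Non-symmetric tensors.}
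View a tensor $X$ of order $2r$ as a map $\bigotimes_jV_j'\to\bigotimes_jV_j$, and let $M=X+X^*$ act on $\bigotimes_j(V_j\oplus V'_j)$.
Then $h(M)=2^{1-r}\|X\|_\inj$, and the norms in \eqref{eq:Gamma} are those of $r+1$ square flattenings of $X$.
So for fixed $r$, Theorem~\ref{thm:MQ} approximates $\|X\|_\inj$ up to a fraction of the largest of these. For order four, only two of the three flattenings enter.
\item \emph{What is not covered.}
The swap operator on $\bbF^D\otimes\bbF^D$ has $\|M\|_2=1$ and $\|M\|_\Gamma=D$.
Theorem~\ref{thm:MQ} does not settle the general best separable state problem. For the same reason, it does not maximize $F_\CA$ for an arbitrary subspace $\CA$.
\end{enumerate}
\end{remark}

\subsection{The landscape of the power method}\label{sec:PM}

Up to a constant factor, the Euclidean Hessian of the objective in \ref{prob:PM} is $T\cdot x^{\otimes(m-2)}$.
Although $x$ ranges over a sphere of dimension $D-1$, there are few essentially different Hessians.

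\begin{theorem}[Main landscape result]\label{thm:PM}
Let $m\ge4$ be even, let $T$ be any real symmetric tensor of size $D^{\times m}$ with $\|T\|_\square\le1$, and let $\epsilon\in(0,1)$.
A randomized algorithm running in time $\exp(C_m\epsilon^{-8}\log^3D)$ returns a list $\CH$ of symmetric matrices and a list $\CL\subseteq\bbS^{D-1}$.
With probability at least $0.99$, all of the following hold.
\begin{enumerate}
\item For every $x\in\bbS^{D-1}$ there is $H\in\CH$ with $\|T\cdot x^{\otimes(m-2)}-H\|_2\le\epsilon$.
\item Every critical point $x$ of \textup{\ref{prob:PM}} of value $\lambda\ne0$ satisfies $\dist(x,\CL)\le5\epsilon/|\lambda|$.
\item $\max_{y\in\CL}|\langle T,y^{\otimes m}\rangle|\ge\|T\|_\inj-5m\epsilon$.
\end{enumerate}
\end{theorem}

Item 2 applies to maxima, minima and saddles alike, and the critical points need not be isolated.
For small constant $\epsilon$, the next example shows that $\log^3D$ cannot be improved beyond $\log^2D$. It is built from a Reed--Muller design, as in \cite{KM}.

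\begin{lemma}\label{lem:lower}
Let $D=4^d$ with $d\ge2$. There is a symmetric tensor $T$ of order four with $\|T\|_\square=1$ that has $4^{\binom d2}$ critical points of value $1-1/D$, whose pairwise inner products lie in $[-\frac14,\frac14]$.
\end{lemma}

\begin{remark}[Odd orders]
Odd orders need no lift. Suppose $m=2n+1$ and the $D^n\times D^{n+1}$ flattening has norm at most $1$.
Let $W_u$ be the square flattening of $T\cdot e_u$ and $\phi=x^{\otimes n}$. Then Lemma~\ref{lem:guess} with $\beta=1$ guesses $T\cdot x^{\otimes(m-1)}$ directly. This case is close to \cite{BH15,MSS}.
\end{remark}

\subsection{Overcomplete decomposition}\label{sec:decomp}

Tensor components are in general not critical points of \ref{prob:PM}. This bias is what led to SPM \cite{KP,KKP}.
For positive weights, the list $\CL$ approximates the components nonetheless.

\begin{theorem}[Main result on components]\label{thm:components}
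In the setting of Theorem~\ref{thm:PM}, suppose item 1 holds.
Then for every representation $T=\sum_{i=1}^K\lambda_ia_i^{\otimes m}+E$ with $\lambda_i>0$ and $a_i\in\bbS^{D-1}$,
\[
\dist(a_i,\CL)\le4\sqrt{\frac{\epsilon+\|E\|_\inj}{\lambda_i}}\qquad\text{for all }i .
\]
\end{theorem}

An overcomplete tensor with positive weights has a large flattening norm because of its trace.
We remove the trace before applying the theorem. Below, $\mathbf 1$ is the all-ones vector in $\bbR^K$.

\begin{corollary}[Order four]\label{cor:order4}
Let $\hat T=\sum_{i=1}^K\lambda_ia_i^{\otimes4}+E$ be symmetric, with $0<\lambda_i\le1$, $a_i\in\bbS^{D-1}$ and $K\le D^2$.
Suppose that, for some $B\ge1$,
\[
\big\|G_2-D^{-1}\mathbf 1\mathbf 1^\top\big\|_2\le B\qquad\text{and}\qquad\|E\|_\square\le B .
\]
Given $\hat T$, $B$ and $\epsilon\in(0,1)$, a randomized algorithm running in time $\exp(C(B/\epsilon)^8\log^3D)$ returns a list $\CL\subseteq\bbS^{D-1}$ such that, with probability at least $0.99$,
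\[
\dist(a_i,\CL)\le17\sqrt{\frac{\epsilon+\|E\|_\inj+\sqrt{BK}/D}{\lambda_i}}\qquad\text{for all }i .
\]
\end{corollary}

\begin{remark}[Initialization of SPM]
For independent uniform components with $K=o(D^2)$, the Grammian hypothesis holds with $B=2$ with high probability; see the proof of \cite[Prop.~13]{KKP}.
Let $\hat\CA$ be a perturbation of $\CA=\operatorname{Span}\{a_i^{\otimes2}\}$, and put $\Delta_\CA=\|P_\CA-P_{\hat\CA}\|_2$. A unit vector $y$ with $\|y-a_i\|_2\le\eta$ satisfies
\[
F_{\hat\CA}(y)\ge\langle a_i,y\rangle^4-\Delta_\CA\ge1-2\eta^2-\Delta_\CA .
\]
So when $\Delta_\CA$ and the error in Corollary~\ref{cor:order4} are small, $\CL$ contains a point of the superlevel set of \cite[Thm.~16]{KKP} near every component.
The corollary only promises a list. Deciding which entries are components requires an identifiability condition, such as the assumptions of \cite{KKP}.
\end{remark}

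\section{Conclusion}

We showed that \ref{prob:PM} (for even orders) and \ref{prob:MQ} can be searched globally in quasi-polynomial time, when accuracy is a fixed fraction of $\|T\|_\square$ and $\|M\|_\Gamma$ respectively.
The reason is that smoothed best responses, unlike the points they respond to, form a set of small complexity.
The algorithms are not meant to be practical. Several questions remain:
\begin{itemize}
\item Can $\log^3D$ be replaced by $\log^2D$, and can the algorithms be made deterministic?
\item Does the hierarchy of symmetric extensions used in \cite{BCY} converge at a polylogarithmic level for PPT measurements? Our proof does not address this.
\item Can the dependence on the partial transpose be removed? This would give a global guarantee for $F_\CA$ for every subspace $\CA$.
\end{itemize}

{\small
\begin{thebibliography}{99}
\bibitem{AHR} P.~Anderson, S.~B. Hopkins, and A.~Rajaraman. A simple algorithm for best separable state. arXiv:2608.10147, 2026.
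\bibitem{Ban} S.~Banach. \"Uber homogene Polynome in $(L^2)$. \emph{Studia Mathematica}, 7:36--44, 1938.
\bibitem{BBHKSZ} B.~Barak, F.~Brand\~ao, A.~Harrow, J.~Kelner, D.~Steurer, and Y.~Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. In \emph{STOC}, 2012.
\bibitem{BKS14} B.~Barak, J.~Kelner, and D.~Steurer. Rounding sum-of-squares relaxations. In \emph{STOC}, 2014.
\bibitem{BKS17} B.~Barak, P.~K. Kothari, and D.~Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. In \emph{STOC}, 2017.
\bibitem{Bha} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{BCY} F.~Brand\~ao, M.~Christandl, and J.~Yard. A quasipolynomial-time algorithm for the quantum separability problem. In \emph{STOC}, 2011. See also: Faithful squashed entanglement, \emph{Comm. Math. Phys.}, 306, 2011, and its erratum, 316, 2012.
\bibitem{BH13} F.~Brand\~ao and A.~Harrow. Quantum de Finetti theorems under local measurements with applications. In \emph{STOC}, 2013.
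\bibitem{BH15} F.~Brand\~ao and A.~Harrow. Estimating operator norms using covering nets. arXiv:1509.05065, 2015.
\bibitem{FK} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19:175--220, 1999.
\bibitem{GM} R.~Ge and T.~Ma. On the optimization landscape of tensor decompositions. arXiv:1706.05598, 2017.
\bibitem{HL} C.~J. Hillar and L.-H. Lim. Most tensor problems are NP-hard. \emph{J. ACM}, 60(6), 2013.
\bibitem{HSS} S.~B. Hopkins, T.~Schramm, and J.~Shi. A robust spectral algorithm for overcomplete tensor decomposition. In \emph{COLT}, 2019.
\bibitem{HKM} J.-T. Hsieh, P.~K. Kothari, and S.~Mohanty. A simple and sharper proof of the hypergraph Moore bound. In \emph{SODA}, 2023.
\bibitem{Jag} M.~Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. In \emph{ICML}, 2013.
\bibitem{JMX} A.~V. Jha, D.~Mazzali, and J.~Xu. Tensor decomposition beyond the spectral threshold. arXiv:2612.07768, 2026.
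\bibitem{KKP} J.~Kileel, T.~Klock, and J.~M. Pereira. Landscape analysis of an improved power method for tensor decomposition. In \emph{NeurIPS}, 2021. arXiv:2110.15821.
\bibitem{KP} J.~Kileel and J.~M. Pereira. Subspace power method for symmetric tensor decomposition and generalized PCA. arXiv:1912.04007, 2019.
\bibitem{KM} P.~K. Kothari and P.~Manohar. An exponential lower bound for linear 3-query locally correctable codes. In \emph{STOC}, 2024. See also: Exponential lower bounds for smooth 3-LCCs and sharp bounds for designs. In \emph{FOCS}, 2024.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LS} K.~Li and G.~Smith. Quantum de Finetti theorem under fully-one-way adaptive measurements. \emph{Phys. Rev. Lett.}, 114, 2015.
\bibitem{LMR} S.~Lloyd, M.~Mohseni, and P.~Rebentrost. Quantum principal component analysis. \emph{Nature Physics}, 10:631--633, 2014.
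\bibitem{MSS} T.~Ma, J.~Shi, and D.~Steurer. Polynomial-time tensor decompositions with sum-of-squares. In \emph{FOCS}, 2016.
\bibitem{Mal} G.~Malavolta. Quantum separability in polynomial time. arXiv:2607.23773, 2026.
\bibitem{NZ} A.~Natarajan and T.~Zhang. Quantum free games. In \emph{STOC}, 2023.
\bibitem{SW} Y.~Shi and X.~Wu. Epsilon-net method for optimizations over separable states. In \emph{ICALP}, 2012.
\bibitem{Tro} J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8:1--230, 2015.
\end{thebibliography}
}

\appendix
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}

\section*{\LARGE Supplementary material}

This part contains all proofs. Its equations carry the prefix S.

\medskip
\noindent\textbf{Organization.}
\begin{itemize}
\item Section~\ref{app:overview}: Overview of main proofs
\item Section~\ref{app:lemmas}: Proofs of the statements in Section~\ref{sec:method}
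\item Section~\ref{app:MQ}: Proof of Theorem~\ref{thm:MQ}
\item Section~\ref{app:PM}: Proofs of Theorem~\ref{thm:PM} and Lemma~\ref{lem:lower}
\item Section~\ref{app:decomp}: Proofs of Theorem~\ref{thm:components} and Corollary~\ref{cor:order4}
\end{itemize}

\section{Overview of main proofs}\label{app:overview}

There are three steps. First, we expand $W$ on $y^{\otimes k}$.
Each factor either leaves its copy of $y$ intact and multiplies by $R$, or disturbs that copy and applies a completely positive map $\Psi$ with weight $\delta^2$.
The bound on $M$ says that $\Psi$ does not increase traces, and the bound on $M^{\Gamma_1}$ says that $\Psi(\Id)\preceq\Id$.
Together they prevent $\Psi$ from concentrating mass on the top eigenspaces of $R$. This gives Lemma~\ref{lem:lift}.

Second, we whiten the blocks $W_{ab}$. This places $R^k/Z$ in a convex body that does not depend on $y$ and has Gaussian width $O(\sqrt{k\log D_2})$.
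Projecting a Gaussian vector onto that body lands near $R^k/Z$ with inverse quasi-polynomial probability.
The normalized square of $R^k$ is a near-best response to $y$.

Third, we use Proposition~\ref{prop:response} repeatedly.
For Theorem~\ref{thm:MQ}, we replace the factors of an optimal product vector one at a time.
For Theorem~\ref{thm:PM}, we correct an approximation to the Hessian greedily, as in \cite{FK}.

\section{Proofs of the statements in Section~\ref{sec:method}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:lift}}

\begin{proof}
Extend $c_0:=y$ to an orthonormal basis $c_0,c_1,\dots$ of $\bbF^{D_2}$, and put $E_j:=M[c_j,y]$. Then
\[
\sum_{j\ge0}E_j^*E_j=(\Id\otimes y)^*M^*M(\Id\otimes y)\preceq\Id .
\]
The same computation for $M^{\Gamma_1}$ gives $\sum_{j}(E_j^\top)^*E_j^\top\preceq\Id$. Taking complex conjugates and dropping the terms $j=0$, we have
\begin{equation}\label{eq:twosided}
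\sum_{j\ge1}E_j^*E_j\preceq\Id\qquad\text{and}\qquad\sum_{j\ge1}E_jE_j^*\preceq\Id .
\end{equation}

Let $F_j:=(\Id+\delta M)[c_j,y]$, so that $F_0=R$ and $F_j=\delta E_j$ for $j\ge1$.
Each copy of $\bbF^{D_2}$ is acted on by exactly one factor of $W$. Therefore
\[
\langle c_{j_1}\otimes\dots\otimes c_{j_k},\,W_{ab}\phi\rangle=(F_{j_1}\cdots F_{j_k})_{ab}.
\]
Taking all $j_t=0$ gives $\langle\phi,W_{ab}\phi\rangle=(R^k)_{ab}$.
Summing squares over all indices gives
\begin{equation}\label{eq:Phi}
\sum_{a,b}\|W_{ab}\phi\|_2^2=\tr\Phi^k(\Id),\qquad\text{where }\ \Phi(X):=RXR+\delta^2\Psi(X),\quad \Psi(X):=\sum_{j\ge1}E_jXE_j^* .
\end{equation}
The adjoint $W^*$ is the product \eqref{eq:W} in reverse order, and $\phi$ is invariant under reversing the copies. So $\sum_{a,b}\|W_{ab}^*\phi\|_2^2$ has the same value.

For $X\succeq0$, let $\Sigma_p(X)$ be the sum of its $p$ largest eigenvalues. By Ky Fan's principle,
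\[
\Sigma_p(X)=\max\{\tr(QX):\ 0\preceq Q\preceq\Id,\ \tr Q\le p\}.
\]
In particular $\Sigma_p$ is subadditive.
If $Q$ is feasible in this maximum, then so is $Q':=\sum_{j\ge1}E_j^*QE_j$. Indeed, the first inequality in \eqref{eq:twosided} gives $Q'\preceq\Id$, and the second gives $\tr Q'\le\tr Q$.
Since $\tr(Q\Psi(X))=\tr(Q'X)$, we conclude that
\begin{equation}\label{eq:maj1}
\Sigma_p(\Psi(X))\le\Sigma_p(X).
\end{equation}
Let $\alpha_1\ge\alpha_2\ge\dots\ge\frac12$ be the eigenvalues of $R$.
Horn's inequality \cite[Thm.~IV.2.5]{Bha} bounds the sum of the $p$ largest squared singular values of a product by the corresponding sum of products of squared singular values. Applied to $RX^{1/2}$, it gives
\begin{equation}\label{eq:maj2}
\Sigma_p(RXR)\le\sum_{i\le p}\alpha_i^2\,\mu_i(X).
\end{equation}

We claim that for all $t\ge0$ and all $p$,
\begin{equation}\label{eq:induction}
\Sigma_p(\Phi^t(\Id))\le\sum_{i\le p}(\alpha_i^2+\delta^2)^t .
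\end{equation}
This is clear for $t=0$. Assume it for $t$, and put $X=\Phi^t(\Id)$.
The numbers $\alpha_i^2$ are positive and nonincreasing. So summation by parts bounds the right side of \eqref{eq:maj2} by $\sum_{i\le p}\alpha_i^2(\alpha_i^2+\delta^2)^t$.
Adding $\delta^2$ times \eqref{eq:maj1} proves \eqref{eq:induction} for $t+1$.

The case $t=k$, $p=D_1$ is the first inequality in \eqref{eq:lift}.
The second follows from $\alpha_i^2+\delta^2\le(1+4\delta^2)\alpha_i^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:guess}}

\begin{proof}
Define
\[
S_1:=\Big(\Id+\sum_uW_uW_u^*\Big)^{1/2},\qquad S_2:=\Big(\Id+\sum_uW_u^*W_u\Big)^{1/2},\qquad\widetilde W_u:=S_1^{-1}W_uS_2^{-1}.
\]
Since $S_2^{-2}\preceq\Id$, we have $\sum_u\widetilde W_u\widetilde W_u^*\preceq S_1^{-1}(\sum_uW_uW_u^*)S_1^{-1}\preceq\Id$. Likewise $\sum_u\widetilde W_u^*\widetilde W_u\preceq\Id$.
Consider the compact convex set
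\[
\CC:=\big\{\big(\operatorname{Re}\tr(\widetilde W_uY)\big)_u:\ Y\in\bbF^{N\times N},\ \|Y\|_*\le2\beta\big\}\subseteq\bbR^q .
\]
It does not depend on $\phi$. It contains $v$, as we see by taking $Y=(S_2\phi)(S_1\phi)^*$, whose nuclear norm is at most $1+\beta$.

Let $g\in\bbR^q$ be standard Gaussian.
The matrix Khintchine inequality \cite[Thm.~4.1.1]{Tro} states that $\bbE\|\sum_ug_u\widetilde W_u\|_2\le\sqrt{2\log(2N)}$ whenever both sums $\sum_u\widetilde W_u\widetilde W_u^*$ and $\sum_u\widetilde W_u^*\widetilde W_u$ are at most $\Id$. Hence
\begin{equation}\label{eq:width}
\bbE\max_{c\in\CC}\langle g,c\rangle\le w:=2\beta\sqrt{2\log(2N)} .
\end{equation}
Let $\Pi$ be the Euclidean projection onto $\CC$, and put $\sigma:=\eta^2/(8w)$. The algorithm returns $\Pi(\sigma g)$, computed to accuracy $\eta/2$.

This takes polynomial time.
For $z\in\bbR^q$, Cauchy--Schwarz gives $\|\sum_uz_u\widetilde W_u\|_2\le\|z\|_2$, so $\CC$ lies in the ball of radius $2\beta$.
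A linear function is maximized over $\CC$ by one singular value decomposition.
After $O(\beta^2/\eta^2)$ Frank--Wolfe steps \cite[Thm.~1]{Jag}, the function $c\mapsto\|\sigma g-c\|_2^2$ is within $\eta^2/4$ of its minimum on $\CC$. The iterate is then within $\eta/2$ of $\Pi(\sigma g)$.

To analyze the output, let $\mathcal E:=\{\xi\in\bbR^q:\|\Pi(\xi)-v\|_2\le\eta/2\}$, and consider first the shifted point $p:=\Pi(v+\sigma g)$.
Since $v\in\CC$, we have $\langle v+\sigma g-p,\,v-p\rangle\le0$. That is, $\|p-v\|_2^2\le\sigma\langle g,p-v\rangle$.
By \eqref{eq:width}, $\bbE\|p-v\|_2^2\le\sigma w=\eta^2/8$.
Markov's inequality shows that $v+\sigma g\in\mathcal E$ with probability at least $\frac12$.

The likelihood ratio of $v+\sigma g$ with respect to $\sigma g$ has second moment $\exp(\|v\|_2^2/\sigma^2)$, and $\|v\|_2^2\le\sum_u\|W_u\phi\|_2^2\le\beta$. By Cauchy--Schwarz,
\[
\mathbb P(\sigma g\in\mathcal E)\ge\tfrac14\exp(-\beta/\sigma^2)=\tfrac14(2N)^{-512\beta^3/\eta^4}.\qedhere
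\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:response}}

\begin{proof}
Fix $y$, and let $R=\Id+\delta L_y$ have eigenvalues $\alpha_1\ge\alpha_2\ge\dots$. Note that $\delta\le\frac12$. Put $\rho_y:=R^{2k}/\tr R^{2k}$.

We first check that $\rho_y$ is a near-best response.
Its eigenvalues $p_i$ have entropy at most $\log D_1$, so
\[
2k\sum_ip_i\log\alpha_i=\log\tr R^{2k}+\sum_ip_i\log p_i\ge2k\log\alpha_1-\log D_1 .
\]
For $|t|\le\frac12$ we have $t-t^2\le\log(1+t)\le t$. Using this and $k=\delta^{-2}$,
\[
\delta\tr(\rho_yL_y)\ge\sum_ip_i\log\alpha_i\ge\delta\mu_1(L_y)-\delta^2-\tfrac12\delta^2\log D_1 .
\]
By the choice of $\delta$, this gives
\begin{equation}\label{eq:gibbs}
\tr(\rho_yL_y)\ge\mu_1(L_y)-\epsilon/2 .
\end{equation}

Next we show that the algorithm finds $\rho_y$ approximately.
We have $2^{-k}\le\|R^k\|_F\le\sqrt{D_1}\,2^k$. So with probability at least $1/(Ck)$, step 2 picks $Z$ with $Z\le\|R^k\|_F\le2Z$.
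In that case, Lemma~\ref{lem:lift} shows that the family in step 3 satisfies the hypothesis of Lemma~\ref{lem:guess} at $\phi=y^{\otimes k}$, with $\beta=2\cdot4\cdot e^4$.
Its vector of means is $R^k/Z$, which has norm at least $1$.

Here $N=D_2^k$. So with probability at least $\exp(-C\epsilon^{-4}k\log D_2)$, we get $\|X-R^k/Z\|_F\le\epsilon/8$.
The normalized matrices $X_1:=X/\|X\|_F$ and $X_2:=R^k/\|R^k\|_F$ are then within $\epsilon/4$ of each other. Hence
\[
\|\rho-\rho_y\|_*=\|X_1X_1^*-X_2X_2^*\|_*\le2\|X_1-X_2\|_F\le\epsilon/2 .
\]
Since $\|L_y\|_2\le1$, the claimed inequality follows from \eqref{eq:gibbs}.
The running time is $\poly(D_1,D_2^k,1/\epsilon)$. As $k\le C\epsilon^{-2}\log^2D_1$, both the time and the probability are as stated.
\end{proof}

\section{Proof of Theorem~\ref{thm:MQ}}\label{app:MQ}

\begin{proof}
By scaling we may assume $\|M\|_\Gamma=1$. We describe one trial.

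Put $M_1:=M$. For $j=1,\dots,r-1$, the operator $M_j$ acts on the factors $j,\dots,r$.
Run the response algorithm on $M_j$ with accuracy $\epsilon/r$, taking factor $j$ as $\bbF^{D_1}$ and the remaining factors together as $\bbF^{D_2}$.
Write its output as $\rho_j=\sum_ip_iz_iz_i^*$ with unit vectors $z_i$ and probabilities $p_i$, and define
\[
M_{j+1}:=\sum_ip_i\,(z_i\otimes\Id)^*M_j\,(z_i\otimes\Id).
\]
This operation does not increase the spectral norm, and it commutes with transposing any later factor.
So every $M_j$ satisfies \eqref{eq:hyp}.
Finally, let $\rho_r$ be the projector onto a top eigenvector of $M_r$.

Let $y_1,\dots,y_r$ be optimal for \ref{prob:MQ}, and put
\[
h_j:=\big\langle y_j\otimes\dots\otimes y_r,\ M_j(y_j\otimes\dots\otimes y_r)\big\rangle ,
\]
so that $h_1=h(M)$.
At stage $j$, apply Proposition~\ref{prop:response} to $M_j$ and $y=y_{j+1}\otimes\dots\otimes y_r$.
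We have $\mu_1(L_y)\ge h_j$ and $\tr(\rho_jL_y)=h_{j+1}$.
Therefore $h_{j+1}\ge h_j-\epsilon/r$ with probability at least $\exp(-Cr^7\epsilon^{-6}\log^3D)$, conditionally on the earlier stages.

All stages succeed with probability at least $p:=\exp(-Cr^8\epsilon^{-6}\log^3D)$. In that case
\[
\tr\big[M(\rho_1\otimes\dots\otimes\rho_r)\big]=\mu_1(M_r)\ge h_r\ge h(M)-\epsilon .
\]
The left side is linear in each $\rho_j$. So we can replace $\rho_1,\dots,\rho_r$ in turn by rank-one projectors $x_jx_j^*$, each computed as a top eigenvector, without decreasing it.
We run $\lceil5/p\rceil$ independent trials and return the best product vector. The failure probability is at most $e^{-5}<0.01$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:PM} and Lemma~\ref{lem:lower}}\label{app:PM}

Let $m=2n$, and let $M$ be the flattening of $T$, viewed as an operator on $\bbR^D\otimes\bbR^{D^{n-1}}$.
By symmetry of $T$, we have $M^{\Gamma_1}=M$.
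For a unit vector $x$, write $T_x:=T\cdot x^{\otimes(m-2)}$. This is the matrix $L_y$ for $y=x^{\otimes(n-1)}$.
For every $D\times D$ matrix $X$, we have $\langle T_x,X\rangle=\langle X\otimes x^{\otimes(n-2)},Mx^{\otimes n}\rangle$. Hence
\begin{equation}\label{eq:HS}
\|T_x\|_F\le1 .
\end{equation}

\subsection{Approximating all Hessians}

\begin{proof}[Proof of item 1]
Put $\theta:=\epsilon/2$. A trial starts from $H=0$, which it records, and performs $\lfloor4/\theta^2\rfloor$ rounds of the following form.
\begin{itemize}
\item Draw a uniform sign $s\in\{-1,1\}$.
\item Run the response algorithm on $s(M-H\otimes\Id)/3$ with accuracy $\theta/6$, obtaining $\rho$.
\item Replace $H$ by $H+s\theta\rho/2$. Stop the trial if $\|H\|_F>2$, and otherwise record $H$.
\end{itemize}
Since $H$ is symmetric with $\|H\|_2\le2$, hypothesis \eqref{eq:hyp} holds in every round.

Fix $x$, and suppose that $\|T_x-H\|_2>\theta$ at the start of a round.
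For at least one sign $s$, we have $\mu_1(s(T_x-H))>\theta$.
By Proposition~\ref{prop:response}, with probability at least $\exp(-C_m\epsilon^{-6}\log^3D)$ the round picks such a sign and obtains $s\tr[\rho(T_x-H)]\ge\theta/2$.
As $\|\rho\|_F\le1$, it then holds that
\[
\big\|T_x-H-s\theta\rho/2\big\|_F^2\le\|T_x-H\|_F^2-\frac{\theta^2}2+\frac{\theta^2}4=\|T_x-H\|_F^2-\frac{\theta^2}4 .
\]
By \eqref{eq:HS}, the squared distance starts at a value of at most $1$.
So along consecutive successful rounds we have $\|H\|_F\le2$, and there can be at most $\lfloor4/\theta^2\rfloor$ of them.
Thus, with probability at least $p:=\exp(-C_m\epsilon^{-8}\log^3D)$, the trial records some $H$ with $\|T_x-H\|_2\le\theta$.

Let $\CH$ consist of all matrices recorded in $\lceil p^{-1}(5+D\log(6m/\epsilon))\rceil$ independent trials.
The sphere has an $\epsilon/(2m)$-net with at most $(6m/\epsilon)^D$ points, which we use only in the analysis.
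By a union bound, with probability at least $0.99$ every point $x'$ of the net has some $H\in\CH$ with $\|T_{x'}-H\|_2\le\epsilon/2$.
Replacing one factor at a time gives $\|T_x-T_{x'}\|_2\le m\|x-x'\|_2$. Item 1 follows.
\end{proof}

\subsection{Locating critical points}

For $H\in\CH$, let $\CU_H$ be the span of the eigenvectors of $H$ whose eigenvalues exceed $\epsilon$ in absolute value.
Since $\|H\|_F\le2$, we have $\dim\CU_H\le4/\epsilon^2$.
Let $\CL$ consist of one arbitrary unit vector, together with an $\epsilon$-net of the unit sphere of each $\CU_H$.
Each such net can be built from a grid in time $\exp(C\epsilon^{-3})\poly(D)$, which is within the stated bound.

Let $\pi_H$ be the orthogonal projector onto $\CU_H^\perp$.
If a unit vector $x$ has a nonzero projection onto $\CU_H$, then normalizing this projection gives a point within $2\|\pi_Hx\|_2$ of $x$.
Otherwise $\|\pi_Hx\|_2=1$, and every unit vector is that close to $x$. In both cases,
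\begin{equation}\label{eq:net}
\dist(x,\CL)\le2\|\pi_Hx\|_2+\epsilon .
\end{equation}
Moreover $\|\pi_HH\|_2\le\epsilon$. So if $H$ is the matrix that item 1 provides for $x$, then
\begin{equation}\label{eq:tail}
\|\pi_HT_x\|_2\le2\epsilon .
\end{equation}

\begin{proof}[Proof of items 2 and 3]
If $x$ is a critical point of value $\lambda\neq0$, then $T_xx=\lambda x$ and $|\lambda|\le1$.
By \eqref{eq:tail}, $\|\pi_Hx\|_2\le2\epsilon/|\lambda|$. Now \eqref{eq:net} gives item 2.

For item 3 we may assume $T\ne0$. Choose a critical point $x$ whose value satisfies $|\lambda|=\|T\|_\inj$, and let $y\in\CL$ be closest to $x$. Replacing one factor at a time,
\[
\big|\langle T,x^{\otimes m}-y^{\otimes m}\rangle\big|\le m\|T\|_\inj\|x-y\|_2\le5m\epsilon .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lower}}

\begin{proof}
Index the coordinates by $\mathrm{GF}(4)^d$.
Put $T_{abce}=\frac12$ if $a,b,c,e$ are the four points of an affine line, and $T_{abce}=0$ otherwise.
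Two distinct points lie on exactly one line.
So the flattening annihilates diagonal and antisymmetric matrices, and it permutes the entries of a symmetric matrix with zero diagonal. Hence $\|T\|_\square=1$.

Let $\chi$ be a nontrivial additive character of $\mathrm{GF}(4)$; its values are $\pm1$.
For each of the $4^{\binom d2}$ forms $f(u)=\sum_{i<j}f_{ij}u_iu_j$, define the unit vector $x^f$ by $x^f_u:=D^{-1/2}\chi(f(u))$.
The sums of $1$, $t$ and $t^2$ over $t\in\mathrm{GF}(4)$ vanish, so $f$ sums to zero over every line.
Therefore $x^f_bx^f_cx^f_e=x_a^f/D$ on every line $\{a,b,c,e\}$.
Summing over $b\ne a$ and the two orderings of $c,e$ gives $T\cdot(x^f)^{\otimes3}=(1-1/D)\,x^f$.

If $f\ne f'$, then for some $i$ we can write $f+f'=u_i\ell+f''$, where $\ell$ is a nonzero linear form and neither $\ell$ nor $f''$ involves $u_i$.
The average of $\chi(f+f')$ over $u_i$ vanishes unless $\ell=0$, which happens on a quarter of the points. So $|\langle x^f,x^{f'}\rangle|\le\frac14$.
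\end{proof}

\section{Proofs of Theorem~\ref{thm:components} and Corollary~\ref{cor:order4}}\label{app:decomp}

\subsection{Proof of Theorem~\ref{thm:components}}

\begin{proof}
Put $x:=a_i$ and $\nu:=\|E\|_\inj$. Since $m$ is even and the weights are positive,
\[
T_x=\sum_j\lambda_j\langle a_j,x\rangle^{m-2}a_ja_j^\top+E\cdot x^{\otimes(m-2)}\succeq\lambda_ixx^\top-\nu\,\Id .
\]
Let $H$ be the matrix that item 1 provides for $x$.
Multiplying by $\pi_H$ on both sides and using \eqref{eq:tail}, we get $\lambda_i\|\pi_Hx\|_2^2\le2\epsilon+\nu$.
The display also gives $\lambda_i\le1+\nu$, so that $\epsilon\le\sqrt\epsilon\le\sqrt{(\epsilon+\nu)/\lambda_i}$.
By \eqref{eq:net},
\[
\dist(a_i,\CL)\le(2\sqrt2+1)\sqrt{(\epsilon+\nu)/\lambda_i}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:order4}}

\begin{proof}
Let $S:=\hat T\cdot\Id$ be the matrix obtained by tracing out two modes of $\hat T$, and define
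\[
T_0:=\hat T-\frac{6}{D+4}\Sym(S\otimes\Id)+\frac{3\tr S}{(D+2)(D+4)}\Sym(\Id\otimes\Id).
\]
The Laplacians of $\langle\hat T,x^{\otimes4}\rangle$, $\|x\|_2^2\,x^\top Sx$ and $\|x\|_2^4$ are, respectively,
\[
12\,x^\top Sx,\qquad(2D+8)\,x^\top Sx+2\|x\|_2^2\tr S,\qquad(4D+8)\|x\|_2^2 .
\]
So the quartic form of $T_0$ is harmonic, which means $T_0\cdot\Id=0$.
Evaluating the two correction terms on the sphere shows that
\begin{equation}\label{eq:correction}
\|T_0-\hat T\|_\inj\le9\|S\|_2/D .
\end{equation}

The Grammian of the matrices $a_ia_i^\top-\Id/D$ is $G_2-D^{-1}\mathbf 1\mathbf 1^\top$. Hence, for every matrix $X$,
\begin{equation}\label{eq:bessel}
\sum_i\langle a_ia_i^\top-\Id/D,\,X\rangle^2\le B\|X\|_F^2 .
\end{equation}
Take $X=zz^\top$ for a unit vector $z$. By Cauchy--Schwarz, $\sum_i\langle a_i,z\rangle^2\le K/D+\sqrt{BK}\le2\sqrt{BK}$.
Also $\|E\cdot\Id\|_2\le D\|E\|_\inj$. Since $\lambda_i\le1$, $K\le D^2$ and $\|E\|_\inj\le B$, we obtain
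\begin{equation}\label{eq:S}
\|S\|_2/D\le2\sqrt{BK}/D+\|E\|_\inj\le3B .
\end{equation}

The flattening of $T_0$ is self-adjoint, and it annihilates $\Id$ and all antisymmetric matrices.
So its norm is the maximum of $|\langle T_0,X\otimes X\rangle|$ over symmetric $X$ with $\tr X=0$ and $\|X\|_F=1$. For such $X$,
\[
\langle T_0,X\otimes X\rangle=\sum_i\lambda_i(a_i^\top Xa_i)^2+\langle E,X\otimes X\rangle-\frac{4\tr(SX^2)}{D+4}+\frac{2\tr S}{(D+2)(D+4)} .
\]
By \eqref{eq:bessel} and \eqref{eq:S}, it follows that $\|T_0\|_\square\le2B+6\|S\|_2/D\le20B$.

Finally, \eqref{eq:correction} and \eqref{eq:S} show that $T_0=\sum_i\lambda_ia_i^{\otimes4}+E_0$ with
\[
\|E_0\|_\inj\le10\|E\|_\inj+18\sqrt{BK}/D .
\]
Apply Theorems~\ref{thm:PM} and \ref{thm:components} to $T_0/(20B)$ with accuracy $\epsilon/(20B)$.
This gives $\dist(a_i,\CL)\le4\sqrt{(\epsilon+\|E_0\|_\inj)/\lambda_i}$ for all $i$, and $4\sqrt{18}<17$.
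\end{proof}

\end{document}
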